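# Tight Margin Bounds for Ordinal Regression Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many ordinal regression algorithms predict one of $r$ ordered labels by comparing a learned score with $r-1$ learned thresholds. Agarwal's margin bound (2008) pays for the complexity of the score once per threshold, as do its refinements through later results on binary classification. We show that this cost is governed by the spacing of the thresholds. For arbitrary function classes, we evaluate each of the $r-1$ complexity terms at its own, larger, margin. For kernel methods, including the algorithm of Chu & Keerthi, we replace $r-1$ by the largest number of thresholds within one margin width. The kernel bound is tight up to an absolute constant, jointly in all its parameters.

## 1 Introduction

Ordinal regression is the task of predicting a label from an ordered scale, such as a rating, a grade or an age, with a penalty that grows with the distance to the correct label. A widely used method learns a real-valued score and cuts its range into intervals, one per label. Each cut defines a binary classifier, so generalization bounds can be obtained by adding up binary bounds. These classifiers share one score, however, and a small change in that score can only cross thresholds that lie close together. In this paper we determine how much this is worth.

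### 1.1 Previous Results

Let $L$ be the expected absolute error of a rule with score $f\in\mathcal F$ and thresholds $b$. Let $\widehat L$ be its empirical $\gamma$-margin error on $m$ examples (see Section 2). For a fixed $\gamma$ and thresholds in $[-B,B]$, Agarwal [1, Theorem 7] showed that with probability at least $1-\delta$,

$$L\le \widehat L+(r-1)\sqrt{\frac8m\Big(\ln\mathcal N_\infty(\gamma/2,\mathcal F,2m)+\ln\frac{4B(r-1)}{\delta\gamma}\Big)},\tag{1}$$

and applied this to the algorithm of Chu & Keerthi [2]. The bounds of Lin & Li [3, 4] and Garg & Manwani [5] also proceed by reduction to binary classification.

The binary theory has since become much sharper. Suppose $f$ belongs to a reproducing kernel Hilbert space (RKHS) whose kernel is at most $\kappa^2$ on the diagonal. Put $d=1+\kappa^2\|f\|_{\mathcal F}^2/\gamma^2$, and define

$$\Phi(K,\tau,u)=K\sqrt{u\,p\ln(e/p)},\qquad p=\min\Big\{1,\ \frac\tau K+u\ln\Big(e+\frac1u\Big)\Big\},$$

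$$\Psi(\tau)=\sqrt{\frac{r\tau\ln(2/\delta)}m}+\frac{r\ln(2/\delta)}m .$$

For $r=2$, Larsen & Schalburg [6] bounded $L-\widehat L$ by a constant times $\Phi(1,\widehat L,d/m)+\Psi(\widehat L)$, matching a lower bound of Grønlund et al. [7]. Summing their result over the thresholds gives the complexity term $\Phi(r-1,\widehat L,d/m)$. This is the strongest bound of its type for kernel ordinal regression that we can extract from earlier work. For general real-valued classes, Alon et al. [8] recently obtained uniform convergence at the optimal rate and scale.

The closest use of threshold spacing is by Kar & Jain [9]. They assume separated thresholds and convert a hinge loss into a guarantee on the absolute error. Their guarantee is in terms of that hinge loss, rather than the margin error in (1). Separated thresholds also make a smoothed loss Lipschitz, which connects the problem with the chain rules of Maurer [10] and Chu & Raginsky [11]. Such arguments give rates of order $m^{-1/2}$ that do not improve as $\widehat L$ decreases.

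### 1.2 Our Results

We first define two measures of spacing (Section 2) and set up a chaining argument (Section 3). For an arbitrary class $\mathcal F$, we then replace (1) by

$$L\le\widehat L+C\sum_{n=1}^{r-1}\sqrt{\frac{\ln\mathcal N_\infty(\gamma_n/2,\mathcal F,2m)+\ln(2/\delta)}m},$$

where $\gamma_n$ is the larger of $\gamma$ and the shortest length spanned by $n$ consecutive thresholds (Section 4). Our main result is that in an RKHS,

$$L\le\widehat L+C\big(\Phi(K,\widehat L,d/m)+\Psi(\widehat L)\big),$$

where $K$ is the largest number of thresholds in a half-open interval of length $\gamma$ (Section 5). Both bounds hold for all $f$, $b$ and $\gamma$ at once, so the spacing can be read off the learned rule. Both have matching lower bounds (Section 6).

A good fit to the data forces $K$ to be small. If $\widehat L=0$ and every label occurs in the sample, then $K=1$. If the labels are roughly balanced, then $K=O(1+\sqrt{r\widehat L})$.

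For illustration, fix $\delta$, let $\widehat L$ be of order 1, and let $d$ be of order $r^2$, the least order that leaves room for $r-1$ separated thresholds in the range of $f$. The bounds then certify a constant gap at the following sample sizes.

| Bound | Order of sample size |
|---|---|
| Agarwal [1] | $r^4\ln r$ |
| Larsen & Schalburg [6], summed over thresholds | $r^3\ln r$ |
| This paper, balanced labels and arbitrary thresholds | $r^{5/2}\ln r$ |
| This paper, $K=O(1)$ and arbitrary labels | $r^2$ |

## 2 Ordinal Regression and Threshold Spacing

Let $r\ge2$, let $\mathcal D$ be a distribution on $X\times[r]$, and let $S=((x_i,y_i))_{i\le m}$ be drawn from $\mathcal D^m$. A score $f:X\to\mathbb R$ and thresholds $b^1\le\dots\le b^{r-1}$ give the prediction $G(f(x))$, where

$$G(t)=1+|\{j:b^j\le t\}|.$$

Put $y^j=1$ for $j<y$ and $y^j=-1$ otherwise. As in [1], the errors of interest are

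$$L=\mathbf E\,|G(f(x))-y|,\qquad \widehat L=\frac1m\sum_{i=1}^m\sum_{j=1}^{r-1}\mathbf I\{y_i^j(f(x_i)-b^j)\le\gamma\}.$$

Throughout, $C$ denotes an absolute constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. We make the usual measurability assumptions.

**Definition 1 (Crowding and effective margins).** *Let $\omega(s)=\sup_t(G(t+s)-G(t))$. The* crowding *of $b$ at margin $\gamma$ is $K=\omega(\gamma)$. The* effective margins *are*

$$\gamma_n=\max\Big\{\gamma,\ \min_{1\le j\le r-n}(b^{j+n-1}-b^j)\Big\},\qquad 1\le n\le r-1.$$

Thus $1\le K\le r-1$, and $K=1$ exactly when consecutive thresholds are at least $\gamma$ apart. The function $\omega$ is nondecreasing and subadditive, and

$$|G(t)-G(t')|\le K\Big(1+\frac{|t-t'|}\gamma\Big),\qquad \omega(\gamma_n)\le n-1\ \text{ whenever }\gamma_n>\gamma.\tag{2}$$

We treat overestimates and underestimates separately. Let

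$$L^+=\mathbf E\,(G(f(x))-y)_+,\qquad \widehat L^+=\frac1m\sum_i(G(f(x_i)+\gamma)-y_i)_+ .$$

Define $L^-$ and $\widehat L^-$ in the same way from $(y-G(f(x)))_+$ and $(y_i-G(f(x_i)-\gamma))_+$. Counting thresholds gives $L=L^++L^-$ and $\widehat L^++\widehat L^-\le\widehat L$.

Call any nondecreasing map $\mathbb R\to[r]$ a *link*. Replacing $f$, $y$ and $G(t)$ by $-f$, $r+1-y$ and $r+1-G(-t)$ turns $L^-,\widehat L^-$ into $L^+,\widehat L^+$. This reflection takes links to links and preserves $\omega$, covering numbers and RKHS norms. Our upper bound proofs use no other properties, so we carry them out for $L^+$ only.

## 3 Chaining Bounds for Threshold Rules

Fix a double sample $z=((x_i,y_i))_{i\le2m}$, and identify $f$ and $y$ with vectors in $\mathbb R^{2m}$. Functions and inequalities are applied to vectors coordinatewise. We write $Pv$ for the average entry of $v$, $\|v\|=\sqrt{Pv^2}$, and $P(E)=|E|/(2m)$ for a set $E$ of coordinates.

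A *net sequence* consists of finite sets $A_k\subset\mathbb R^{2m}$, $k\ge0$, with $0\in A_k$ and $\ln|A_k|\lesssim4^k$. Given one, put

$$\operatorname{cost}(a)=\sum_{k\ge0}2^k\operatorname{dist}(a,A_k),$$

with distances measured in $\|\cdot\|$. The first two lemmas are forms of generic chaining [12] and of the classical ghost sample argument.

**Lemma 1.** *Let $Z(v)=\frac1m\sum_{i\le m}\sigma_i(v_{m+i}-v_i)$, with independent uniform signs $\sigma_i$. With probability at least $1-\delta$, every $a\in\mathbb R^{2m}$ satisfies*

$$\sqrt m\,Z(a)\lesssim\operatorname{cost}(a)+\|a\|\sqrt{\ln(2/\delta)}.$$

*Proof.* Hoeffding's inequality gives $\mathbf P[Z(v)>\|v\|\sqrt{8t/m}]\le e^{-t}$. Let $k_1\ge0$ be least with $4^{k_1}\ge\ln(2/\delta)$. A union bound with $t=C4^k$ shows that, with probability at least $1-\delta$, we have $\sqrt m\,Z(v)\lesssim2^k\|v\|$ for all $k\ge k_1$ and $v\in A_k\cup(A_{k+1}-A_k)$.

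If $a$ has finite cost, its nearest points $a_k\in A_k$ converge to it. Now write $a=a_{k_1}+\sum_{k\ge k_1}(a_{k+1}-a_k)$ and use $\|a_{k_1}\|\le2\|a\|$. □

Call $a$ a *proxy* for $(f,G,\gamma)$ if

$$(G(f)-y)_+\le a\le(G(f+\gamma)-y)_+ .$$

**Lemma 2.** *Fix a family of tuples $(f,G,\gamma,\alpha,\beta)$, where $G$ is a link and $\alpha,\beta\ge0$. Suppose that for every double sample there is a net sequence for which each tuple has a proxy $a$ with*

$$\operatorname{cost}(a)\lesssim\alpha\sqrt{Pa}+\beta.$$

*Put $Q=(\alpha^2+r\ln(2/\delta))/m$. With probability at least $1-\delta$, every tuple satisfies*

$$L^+\le\widehat L^++C\Big(\sqrt{\widehat L^+Q}+Q+\beta/\sqrt m\Big).$$

*Proof.* Draw $z\sim\mathcal D^{2m}$ and split each pair $(z_i,z_{m+i})$ between $S$ and $S'$ according to $\sigma_i$. The resulting samples are independent, each with law $\mathcal D^m$. If $\hat a$ is the mean of a proxy on $S$, its mean on $S'$ is $\hat a+Z(a)$, and $Pa=\hat a+Z(a)/2$.

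Since $\|a\|^2\le rPa$, Lemma 1 shows that with probability at least $1-\delta/2$, all the proxies satisfy $Z(a)\lesssim\sqrt{Q\,Pa}+\beta/\sqrt m$. Solving for $Z(a)$ gives $Z(a)\lesssim\sqrt{\hat aQ}+Q+\beta/\sqrt m$. As $\hat a\le\widehat L^+$, the mean $L'$ of $(G(f)-y)_+$ on $S'$ then satisfies

$$L'\le U:=\widehat L^++C\Big(\sqrt{\widehat L^+Q}+Q+\beta/\sqrt m\Big)$$

for every tuple.

For any tuple chosen from $S$ alone, Chebyshev's inequality gives $L'\ge L^+-\sqrt{2rL^+/m}$ with conditional probability at least $1/2$. Hence the probability that some tuple has $L^+-\sqrt{2rL^+/m}>U$ is at most $\delta$. Outside this event, $L^+\le U+\sqrt{2rU/m}+2r/m$. The claim follows because $r/m\lesssim Q$. □

Applying Lemma 2 also to the reflected problem and adding, we get with probability at least $1-\delta$

$$L-\widehat L\lesssim\alpha\sqrt{\frac{\widehat L}m}+\frac{\alpha^2}m+\frac\beta{\sqrt m}+\Psi(\widehat L).\tag{3}$$

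The next lemma shows that learning the thresholds costs little once the score takes few values.

**Lemma 3.** *Let $W_k\subset\mathbb R^{2m}$ satisfy $\ln|W_k|\lesssim4^k$, and suppose each vector in $W_k$ has at most $C3^k$ distinct entries. There is a net sequence such that, for all $a\ge0$, $w\in W_k$ and $\varphi:\mathbb R\to[0,r]$,*

$$\operatorname{dist}(a,A_k)\le2\|a-(\varphi(w)-y)_+\|+4^{-k}\sqrt{rPa}.$$

*Proof.* Put $\rho=r16^{-k}$. Let $A_k$ consist of the vectors $(\psi(w)-y)_+$ with $w\in W_k$ and $\psi$ taking values in $\rho\mathbb Z\cap[0,r]$. Each $w$ gives at most $(16^k+1)^{C3^k}$ vectors, so this is a net sequence.

Rounding $\varphi$ down to such a $\psi$ changes $a'=(\varphi(w)-y)_+$ by at most $\min(a',\rho)\le|a-a'|+\min(a,\rho)$. Finally, $\|\min(a,\rho)\|^2\le\rho Pa$. □

## 4 Margin Bounds for General Function Classes

Let $\mathcal N_\infty(\varepsilon,\mathcal F,2m)$ be the least number of closed sup-norm balls of radius $\varepsilon$ that suffices to cover the restriction of $\mathcal F$ to any $2m$ points. Requiring open balls, or centers in $\mathcal F$, can only increase this number.

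**Theorem 1 (Multiscale margin bound).** *Let $\mathcal F$ be any class of real-valued functions, $\mathcal D$ any distribution, and $0<\delta<1$. With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$, all threshold vectors $b$ and all $\gamma>0$, with $H_n=\ln\mathcal N_\infty(\gamma_n/2,\mathcal F,2m)$:*

1. $\displaystyle L\le\widehat L+C\sum_{n=1}^{r-1}\sqrt{\frac{H_n+\ln(2/\delta)}m}$.

2. $\displaystyle L\le\widehat L+C\Big(\Gamma\sqrt{\widehat L/m}+\Gamma^2/m+\Psi(\widehat L)\Big)$, *where* $\displaystyle\Gamma=\sum_{n=1}^{r-1}\sqrt{H_n/n}+\sqrt{r\ln(2m)}\,\ln r$.

*Proof.* We may assume $H_1<\infty$, so that $\mathcal F$ is bounded on every double sample. Fix one. Among sets of at most $\exp(4^k)$ vectors, let $V_k$ cover $\mathcal F$ with the smallest sup-norm radius; the minimum exists by compactness. These sets do not depend on $b$ or $\gamma$. Let $v_k\in V_k$ be nearest to $f$ in sup norm. Then $|f-v_k|\le\gamma_n/2$ whenever $H_n\le4^k$.

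Let $k^*$ be least with $H_1\le4^{k^*}$, and take the proxy $a=(G(v_{k^*}+\gamma/2)-y)_+$. The sequence $H_n$ is nonincreasing; put $n_k=|\{n:H_n>4^k\}|$. We claim that for each $k$ there are $v\in V_0\cup\dots\cup V_k$ and a link $\varphi$ with

$$0\le a-(\varphi(v)-y)_+\le\min(a,2n_k).\tag{4}$$

If $n_k=0$, use $a$ itself. If $n_k=r-1$, use $\varphi\equiv1$. Otherwise let $n=n_k+1$. Then $H_n\le4^k<H_1$, so $\gamma_n>\gamma$, and (2) gives $\omega(\gamma_n)\le n_k$. Take $v=v_k$ and $\varphi(t)=G(t-\gamma_n/2)$. We have

$$f-\gamma_n\le v_k-\gamma_n/2\le f\le v_{k^*}+\gamma/2\le f+\gamma,$$

so the difference in (4) lies between $0$ and $\omega(\gamma_n+\gamma)\le2n_k$. This proves the claim.

*Part 1.* Under any probability measure, the monotone maps $\mathbb R\to[0,1]$ have an $L_2$ cover of radius $\varepsilon$ and size at most $e^{C/\varepsilon}$ [13, Theorem 2.7.5]. Apply this with $\varepsilon=4^{-k}$ to the empirical distribution of each $v\in V_0\cup\dots\cup V_k$. By (4) we obtain a net sequence with $\operatorname{dist}(a,A_k)\le2n_k+r4^{-k}$. Moreover,

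$$\sum_k2^kn_k=\sum_n\ \sum_{k:\,4^k<H_n}2^k\le2\sum_n\sqrt{H_n}.$$

Thus (3) holds with $\alpha=0$ and $\beta=r+\sum_n\sqrt{H_n}$. If $\ln(2/\delta)\le m$, then $\Psi(\widehat L)\le2r\sqrt{\ln(2/\delta)/m}$ and Part 1 follows. Otherwise it is trivial.

*Part 2.* Put $\rho_k=r4^{-k}\ln(2m)$, and in (4) round $\varphi-1$ down to a multiple of $\lceil\rho_k\rceil$. The rounded vector is determined by at most $r/\rho_k$ cuts in the sorted entries of $v$. There are at most $(2m+1)^{r/\rho_k}\le e^{C4^k}$ choices for each $v$, so these vectors give a net sequence.

The rounded approximation still lies between $0$ and $a$, and rounding changes nothing when $\rho_k\le1$. Therefore

$$\operatorname{dist}(a,A_k)^2\le\big(2n_k+\min(r,\rho_k)\,\mathbf I\{\rho_k>1\}\big)Pa.$$

From $\sqrt{n_k}\le\sum_{n\le n_k}n^{-1/2}$ we get $\sum_k2^k\sqrt{n_k}\le2\sum_n\sqrt{H_n/n}$. The terms $2^k\sqrt{\min(r,\rho_k)}$ with $\rho_k\ge r$ sum to at most $2\sqrt{r\ln(2m)}$. Each of the $O(\ln r)$ terms with $1<\rho_k<r$ equals $\sqrt{r\ln(2m)}$. Hence (3) holds with $\alpha=\Gamma$ and $\beta=0$. □

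Since $H_n\le H_1$, Part 1 recovers (1) up to a constant, without the terms in $B$ and $\ln r$, and with $\gamma$ chosen after seeing the data.

*Example 1 (Polynomial entropy).* Suppose $\ln\mathcal N_\infty(\varepsilon,\mathcal F,2m)\le A\varepsilon^{-q}$ and $K=1$. Then $\gamma_n\ge n\gamma/2$. Up to constants depending on $q$, the factor $r-1$ multiplying $\sqrt{A\gamma^{-q}/m}$ in (1) becomes $r^{1-q/2}$ for $q<2$, $\ln r$ for $q=2$, and $1$ for $q>2$.

## 5 Margin Bound for Kernel-Based Algorithms

Covering numbers in the sup norm lose logarithmic factors in an RKHS. To get the exact order, we use covers that may be inaccurate on a few coordinates and then repair those coordinates.

Dividing $f$, $b$ and $\gamma$ by $\gamma\sqrt d$ changes none of $L,\widehat L,K,d$. We may therefore assume

$$\kappa\|f\|_{\mathcal F}\le1,\qquad\gamma=d^{-1/2}.$$

On a double sample, these functions form a set $T=\{(\langle\theta,\xi_i\rangle)_{i\le2m}:|\theta|\le1\}$. Here the $\xi_i$ span a finite-dimensional Euclidean space and satisfy $|\xi_i|\le1$. Below, $g$ denotes a standard Gaussian vector.

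**Lemma 4.** *For each $k\ge0$ there is $V_k\subset(2^{-k}\mathbb Z\cap[-1,1])^{2m}$ with $\ln|V_k|\lesssim4^k$, such that every $f\in T$ has some $v_k\in V_k$ with $P\exp(4^k(f-v_k)^2)\le2$.*

*Proof.* The dual Sudakov inequality [14] states that, for any norm $N$, the Euclidean unit ball has an $\varepsilon$-net in $N$ of size at most $\exp(C(\mathbf EN(g)/\varepsilon)^2)$. Let $\|v\|_\psi=\inf\{t>0:P\exp(v^2/t^2)\le2\}$ be the Orlicz norm, and take $N(\theta)=\|(\langle\theta,\xi_i\rangle)_i\|_\psi$.

The variable $Y=P\exp(\langle g,\xi\rangle^2/4)\ge1$ has mean at most $\sqrt2$. Jensen's inequality gives $P\exp(\langle g,\xi\rangle^2/(4Y))\le Y^{1/Y}\le2$. Hence $N(g)\le2\sqrt Y$ and $\mathbf EN(g)\le3$.

Take $\varepsilon=2^{-k}/3$ and round the resulting net of $T$ to the grid. Rounding adds at most $2^{-k-1}/\sqrt{\ln2}<\frac23\,2^{-k}$ to the error in $\|\cdot\|_\psi$. □

The next lemma is the main step. It works at a base resolution of entropy $sd$, where $s$ will be about $\ln(e/p)$, as in the binary analysis of [6]. Adjusting successive covers so that they nearly agree is also a theme of [8].

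**Lemma 5.** *There is a net sequence such that, for all $f\in T$, links $G$, margins $\gamma=d^{-1/2}\le1$ and integers $s\ge1$, some proxy $a$ satisfies*

$$\operatorname{cost}(a)\lesssim\big(\sqrt{Ksd}+\sqrt r\big)\sqrt{Pa}+K\sqrt{sd}\,e^{-s/2}.$$

*Proof.* Take $v_k$ from Lemma 4, and let $k_0$ be least with $2^{k_0}\ge16\sqrt{sd}$. At level $k$, write $j=|k-k_0|$ and set

$$t_k=(1+j)2^{-k}\sqrt s,\qquad\Delta_k=(|f-v_k|-t_k)_+ .$$

Let $E_k$ be the support of $\Delta_k$. On $E_k$ we have $(f-v_k)^2\ge t_k^2+\Delta_k^2$, and also $4^kt_k^2\ge s+3j$. Lemma 4 and $e^x\ge1+x$ therefore give

$$P(E_k)+4^k\|\Delta_k\|^2\le2e^{-s-3j}.\tag{5}$$

By the choice of $k_0$, we have $\sum_{k\ge k_0}t_k=4\cdot2^{-k_0}\sqrt s\le\gamma/4$.

*The proxy.* Put $w_k=v_k$ for $k\le k_0$. For $k>k_0$, let $w_k$ equal $v_k$ on the coordinates where $|v_k-v_{k-1}|>t_k+t_{k-1}$, and equal $w_{k-1}$ elsewhere. By induction,

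$$|w_k-v_k|\le\sum_{l=k_0+1}^k(t_l+t_{l-1})\le\gamma/2.$$

For $k>k_0$, the vectors $w_k$ and $w_{k-1}$ differ only on $E_k\cup E_{k-1}$. By (5) these sets are eventually empty, so $w_k$ is eventually a constant vector $w$. Since $v_k\to f$, we have $|w-f|\le\gamma/2$. Thus

$$a=(G(w+\gamma/2)-y)_+$$

is a proxy.

Let $W_k$ collect the vectors $w_k$ over all choices of $f,\gamma,s$. Each either lies in $V_k$, or is determined by $k_0<k$, by $s\le4^k$, and by $v_{k_0},\dots,v_k$. So $\ln|W_k|\lesssim4^k$. All entries lie in $2^{-k}\mathbb Z\cap[-1,1]$, so Lemma 3 applies, and we use its net sequence.

*Levels $k\ge k_0$.* Put $a_k=(G(w_k+\gamma/2)-y)_+$. We have $w_k=w$ outside $U_k=\bigcup_{l\ge k}E_l$. Everywhere,

$$|w_k-w|\le|w_k-v_k|+|v_k-f|+|f-w|\le2\gamma+\Delta_k.$$

By (2), $|a-a_k|\le K(3\,\mathbf I_{U_k}+\Delta_k/\gamma)$. Since $1/\gamma\le2^k$, (5) yields

$$\|a-a_k\|\lesssim Ke^{-(s+3j)/2}.\tag{6}$$

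*Levels $k<k_0$.* Put $a_k=(G(v_k-t_k)-y)_+$. Let $v'$ be the coordinatewise projection of $v_k$ onto $[f-t_k,f+t_k]$, and let $a'=(G(v'-t_k)-y)_+$. We have

$$f-2t_k\le v'-t_k\le f\le w+\gamma/2\le f+\gamma$$

and $t_k\le(1+j)2^j\gamma/16$. So (2) gives

$$0\le a-a'\le\min\big(a,\,3K(1+j)2^j\big).$$

Since $|v'-v_k|=\Delta_k$, it also gives $|a'-a_k|\le K(\mathbf I_{E_k}+\Delta_k/\gamma)$. Using $1/\gamma\le2^{k+j}$ and (5), we obtain

$$\|a-a_k\|\lesssim\sqrt{K(1+j)2^j\,Pa}+K2^je^{-(s+3j)/2}.\tag{7}$$

*Summation.* Multiply (6) by $2^k=2^{k_0+j}$ and (7) by $2^k=2^{k_0-j}$. The resulting series in $j$ converge, since $2e^{-3/2}<1$. As $2^{k_0}\le32\sqrt{sd}$,

$$\sum_k2^k\|a-a_k\|\lesssim\sqrt{sd}\,\big(\sqrt{K\,Pa}+Ke^{-s/2}\big).$$

Each $a_k$ has the form $(\varphi(w_k)-y)_+$, so Lemma 3 completes the proof. □

For large empirical errors we use a simpler argument, in the manner of [10, 11].

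**Lemma 6.** *There is a net sequence such that, for all $f\in T$, links $G$ and margins $\gamma=d^{-1/2}$, some proxy satisfies $\operatorname{cost}(a)\lesssim\sqrt{rPa}+K\sqrt d$.*

*Proof.* The majorizing measure theorem [12] gives sets $T_k\subset T$ with $\ln|T_k|\le4^k$ and

$$\sup_{f\in T}\sum_k2^k\operatorname{dist}(f,T_k)\lesssim\frac1{\sqrt{2m}}\,\mathbf E\sup_{f\in T}\sum_ig_if(x_i).$$

The right side equals $\mathbf E|\sum_ig_i\xi_i|/\sqrt{2m}\le1$. Let $W_k$ be $T_k$ rounded to the grid $3^{-k}\mathbb Z$. Every $f\in T$ then has $w_k\in W_k$ with $\sum_k2^k\|f-w_k\|\lesssim1$.

The function $\varphi(t)=\gamma^{-1}\int_0^\gamma G(t+t')\,dt'$ is $K\sqrt d$-Lipschitz, and $a=(\varphi(f)-y)_+$ is a proxy. Now apply Lemma 3. □

We can now prove the main result.

**Theorem 2 (Kernel margin bound).** *Let $\mathcal F$ be an RKHS whose kernel is at most $\kappa^2$ on the diagonal, $\mathcal D$ any distribution on $X\times[r]$, and $0<\delta<1$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all threshold vectors $b$ and all $\gamma>0$,*

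$$L\le\widehat L+C\big(\Phi(K,\widehat L,d/m)+\Psi(\widehat L)\big),$$

*where $K$ is the crowding of $b$ at margin $\gamma$ and $d=1+\kappa^2\|f\|_{\mathcal F}^2/\gamma^2$.*

*Proof.* Put $u=d/m$, and let $p$ be as in the definition of $\Phi(K,\widehat L,u)$. Apply (3) with Lemma 5 and with Lemma 6, each with failure probability $\delta/2$.

Lemma 6 gives $L-\widehat L\lesssim K\sqrt u+\Psi(\widehat L)$, which is the claim when $p=1$. Lemma 5 gives, simultaneously for all integers $s\ge1$,

$$L-\widehat L\lesssim\sqrt{K\widehat Lsu}+Ksu+K\sqrt{e^{-s}su}+\Psi(\widehat L).$$

If $p<1$, then $\widehat L\le Kp$ and $u\le u\ln(e+1/u)\le p$. Choose $s=\lceil\ln(e/p)\rceil$. Then $e^{-s}\le p$ and $su\le2u\ln(e/u)\le4p$. Each of the first three terms is therefore at most $2K\sqrt{psu}\lesssim\Phi(K,\widehat L,u)$. □

The function $x\ln(e+1/x)$ is increasing and subadditive, and it is comparable to $x\ln(e/x)$ on $(0,1]$. This gives the more explicit estimate

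$$\Phi(K,\tau,u)\lesssim\min\Big\{K\sqrt u,\ \sqrt{K\tau u\ln(e+K/\tau)}+Ku\ln(e+1/u)\Big\}.\tag{8}$$

Next we show that the data control the crowding.

**Lemma 7.** *If each label occurs at least $\eta m/r$ times in $S$, where $\eta>0$, then every $(f,b,\gamma)$ satisfies $K^2\le1+4r\widehat L/\eta$.*

*Proof.* Let $b^{j+1},\dots,b^{j+K}\in(t,t+\gamma]$. Consider an example with label $j+1+i$, where $1\le i<K$. If $f(x)\le t+\gamma$, its margins at the first $i$ of these thresholds are below $\gamma$. Otherwise its margins at the other $K-i$ are negative. Hence

$$\widehat L\ge\frac\eta r\sum_{i=1}^{K-1}\min(i,K-i)\ge\frac\eta r\cdot\frac{K^2-1}4.\qquad\square$$

**Corollary 1 (Bounds without spacing parameters).** *On the event of Theorem 2:*

1. *If $\widehat L=0$ and every label occurs in $S$, then*
$$L\lesssim\frac{d\ln(e+m/d)+r\ln(2/\delta)}m.$$

2. *If $\widehat L\ge1/r$ and every label occurs at least $m/(2r)$ times, then*
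$$L-\widehat L\lesssim r^{1/4}\widehat L^{3/4}\sqrt{\frac{d\ln r}m}+\sqrt{r\widehat L}\;\frac{d\ln(e+m/d)}m+\Psi(\widehat L).$$

*Proof.* Lemma 7 gives $K=1$ in the first case and $K\le3\sqrt{r\widehat L}$ in the second. Substitute into (8), whose right side increases with $K$. □

*Example 2 (Bound for the Chu–Keerthi algorithm).* This algorithm minimizes

$$\frac1m\sum_{i,j}\big(1-y_i^j(f(x_i)-b^j)\big)_++\lambda\|f\|_{\mathcal F}^2.$$

The version analyzed in [1] adds $\lambda\sum_j(b^j)^2$. In both versions, comparison with $f=0$, $b=0$ gives $\|f\|_{\mathcal F}^2\le(r-1)/\lambda$. Theorem 2 therefore yields

$$L-\widehat L\lesssim K\sqrt{\frac1m\Big(1+\frac{\kappa^2(r-1)}{\lambda\gamma^2}\Big)}+\Psi(\widehat L),$$

with the further gain in (8) when $\widehat L<K$. The corresponding term in [1, Example 3] has $(r-1)\sqrt{\ln m}$ in place of $K$.

Suppose now that some $(f^*,b^*)$ has all margins at least 1 almost surely. The hard-margin algorithm minimizes $\|f\|_{\mathcal F}$ subject to this condition on $S$, so it returns $\|f\|_{\mathcal F}\le\|f^*\|_{\mathcal F}$. If every label occurs in $S$, Corollary 1 with $\gamma=1/2$ gives

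$$L\lesssim\frac{(1+\kappa^2\|f^*\|_{\mathcal F}^2)\ln(2m)+r\ln(2/\delta)}m.$$

The norm enters just as it does for a single binary classifier.

## 6 Lower Bounds

We use the following reverse Chernoff bound [15]. If $Y$ is binomial with parameters $m$ and $q\le1/2$, with mean $\mu$, and if $0<\varepsilon\le1/2$ and $\varepsilon^2\mu\ge3$, then $\mathbf P[Y\le(1-\varepsilon)\mu]\ge e^{-9\varepsilon^2\mu}$.

For $h\ge27$, call such a count *$h$-light* if $Y=0$ in the case $\mu\le h/2$, and if $Y\le\mu-\sqrt{\mu h}/3$ in the case $\mu>h/2$.

**Lemma 8.** *A count is $h$-light with probability at least $e^{-h}$, and then $\mu-Y\ge\frac13\min(\mu,\sqrt{\mu h})$.*

*Proof.* In the first case, $(1-q)^m\ge e^{-2\mu}\ge e^{-h}$. In the second, take $\varepsilon^2=h/(9\mu)$. □

The next construction uses rarely sampled orthogonal instances, a standard device in binary margin lower bounds such as [7].

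**Theorem 3 (Tightness of the kernel bound).** *Let $X$ be the unit ball of $\ell_2$ with the linear kernel, and let $\gamma=1$. Fix integers $m\ge1$ and $1\le K\le r-1$, and reals $d\ge5$, $0\le\tau\le r-1$ and $0<\delta\le e^{-27}$. There is a distribution for which, with probability at least $\delta$, some $(f,b)$ has crowding at most $K$, $1+\|f\|_{\mathcal F}^2\le d$, $\widehat L\le\tau$, and*

$$L-\widehat L\gtrsim\min\{r,\ \Phi(K,\tau,d/m)+\Psi(\tau)\}.$$

*Without the term $\Psi$, the probability can be taken to be $1/2$.*

*Proof.* It suffices to obtain each of the two terms separately. Write $u=d/m$.

*The term $\Phi$.* Take integers $D,J\ge1$ with $D(J+1)^2\le d-1$, and a mass $0<\pi\le\pi_0:=e^{-27}/16$. Give each of $\lfloor D/\pi\rfloor$ basis vectors probability $\pi/D$, and put the remaining probability at the origin. All labels are 1.

Place $R=\min(r-1,JK)$ thresholds on the integers $2,\dots,J+1$, at most $K$ on each. Place the others on distinct integers above $J+2$. For a set $A$ of $D$ of the basis vectors, let $f$ be $J+1$ times their sum. Both the loss and the margin loss equal $R$ on $A$ and $0$ elsewhere.

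Put $h=\ln(1/(16\pi))\asymp\ln(e/\pi)$. By Lemma 8, the expected number of basis vectors with $h$-light counts is at least $8D$. Lower-tail events for distinct multinomial counts are negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, with probability at least $1/2$ we can choose $A$ to consist of light vectors. Then

$$\widehat L\le L=R\pi,\qquad L-\widehat L\gtrsim R\min\big\{\pi,\sqrt{\pi hD/m}\big\},\tag{9}$$

and $\widehat L=0$ if $m\pi/D\le h/2$.

If $d-1\ge4m$, take $D=m$, $J=\lfloor\sqrt{(d-1)/m}\rfloor-1$ and $\pi=\pi_0$. Then $\widehat L=0$ and $L\gtrsim\min(r,K\sqrt u)\ge\min(r,\Phi)$.

Otherwise $u\le5$. Take $J=1$ and $D=\lfloor(d-1)/4\rfloor\asymp d$, so that $R=K$. Put $t=\min(1,\tau/K)$ and $\nu=u\ln(e+1/u)\lesssim\sqrt u$. There are two cases.

- If $t\le\nu$, take $\pi=c\nu$ for a small absolute constant $c$. Then $m\pi/D\lesssim c\ln(e+1/u)$, while $h\gtrsim\ln(e+1/u)$ uniformly in small $c$. So $\widehat L=0$ and $L\asymp K\nu$. Since $\min(1,u)\le p\le2\nu$, we have $\Phi\lesssim K\nu$.
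- If $t>\nu$, take $\pi=\pi_0t$. Then $\widehat L\le\tau$, $p\asymp t$ and $uh\lesssim\nu<t$. So (9) gives $L-\widehat L\gtrsim K\sqrt{thu}\asymp\Phi$.

*The term $\Psi$.* Take $f=0$ and $b^j=j+1$. Let the label be $r$ with probability $q$ and 1 otherwise. Then $L=(r-1)q$ and $\widehat L=(r-1)Y/m$, where $Y$ counts the labels equal to $r$. Apply Lemma 8 with $h=\ln(1/\delta)$.

If $\tau\le rh/m$, the choice $q=\frac12\min(1,h/m)$ gives $\widehat L=0$ and $L\gtrsim\min(r,\Psi(\tau))$. Otherwise, the choice $q=\tau/(2(r-1))$ gives $\widehat L\le\tau$ and $L-\widehat L\gtrsim\sqrt{r\tau h/m}\gtrsim\Psi(\tau)$. □

The sum over scales in Theorem 1 is also necessary, for every profile of covering numbers.

**Theorem 4 (Tightness of the multiscale bound).** *Let $r=2^I$ and $\gamma=1$. There is a threshold vector $b$ such that, for all integers $m\ge h_1\ge\dots\ge h_{r-1}\ge0$, some class $\mathcal F$ and distribution $\mathcal D$ satisfy $H_n\le h_n$ for every $n$, and*

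$$\mathbf E\sup_{f\in\mathcal F}(L-\widehat L)\gtrsim\sum_{n=1}^{r-1}\sqrt{h_n/m}.$$

*Proof.* For $0\le j<r$ with binary digits $j_0,\dots,j_{I-1}$, put $c_j=4\sum_ij_i8^i$. Let $b^j=(c_{j-1}+c_j)/2$. All gaps $c_j-c_{j-1}$ are at least 4, and the gap is at least $3\cdot8^i$ when $2^i$ divides $j$. For $i\ge1$, any $n\ge2^i$ consecutive indices include such a $j$ and one of its neighbors. Hence $\gamma_n/2\ge\frac34\,8^i$.

Define integers $D_i\ge0$ by $\sum_{l\ge i}D_l=h_{2^{i+1}-1}$ for $0\le i<I$. Let $x$ have independent coordinates $x^{(i)}$, uniform on $[2D_i]$, omitting those with $D_i=0$. Let $y=1$, and let

$$\mathcal F=\Big\{4\sum_i8^i\,\mathbf I\{x^{(i)}\in B_i\}\ :\ B_i\subset[D_i]\Big\}.$$

Dropping the terms below $i$ changes a function by at most $\frac47(8^i-1)$. So for $2^i\le n<2^{i+1}$ we have $H_n\le\sum_{l\ge i}D_l\le h_n$.

Both losses equal $\sum_i2^i\,\mathbf I\{x^{(i)}\in B_i\}$. Let $B_i$ consist of the values in $[D_i]$ whose counts are 27-light. These counts have mean $m/(2D_i)\ge1/2$, so Lemma 8 gives an expected gap of at least a constant times $\sum_i2^i\sqrt{D_i/m}$. Finally,

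$$\sum_n\sqrt{h_n}\le\sum_i2^{i+1}\sqrt{h_{2^{i+1}-1}}\le\sum_i2^{i+1}\sum_{l\ge i}\sqrt{D_l}\le4\sum_l2^l\sqrt{D_l}.\qquad\square$$

*Example 3 (The exponent $1/4$ for balanced labels).* Let $2\le K\le r-1$, $D\ge r^2$ and $\gamma=1$, and let $y$ be uniform on $[r]$. If $y>K+1$, put $x=(y/r)e_0$. Otherwise draw $x$ uniformly from $e_1,\dots,e_D$. Set $b^1=\dots=b^K=2$ and $b^j=4j+2$ for $j>K$. Consider the scores $f=4re_0+4\sum_{i\in A}e_i$ with $A\subset[D]$, all of which have $d\lesssim D$.

Both losses vanish when $y>K+1$. For the other labels they equal $K/2\pm(y-1-K/2)$, and $A$ chooses the sign separately on each $e_i$. Thus $L=K(K+1)/(2r)$ for every $A$.

Choose $A$ to minimize $\widehat L$. By the central limit theorem, $\sqrt m(L-\widehat L)$ converges in law to $Z_0+\sum_{i=1}^D|Z_i|$. Here the $Z_i$ are independent centered Gaussians, with variance $\asymp K^3/(rD)$ for $i\ge1$. With probability at least $1/4$, we have $Z_0\ge0$ and at least half of the $|Z_i|$ exceed their median. So for large $m$, with probability at least $1/5$, the hypotheses of Corollary 1(2) hold and

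$$L-\widehat L\gtrsim\sqrt{\frac{K^3D}{rm}}\gtrsim r^{1/4}\widehat L^{3/4}\sqrt{\frac dm}.$$

The leading term of that corollary is therefore tight up to $\sqrt{\ln r}$.

## 7 Conclusion

In margin bounds for ordinal regression, the cost of learning the score is determined by how closely the thresholds are packed. For kernel methods, Theorems 2 and 3 give the optimal uniform bound in terms of the crowding, norm, margin, empirical error, sample size, confidence and number of labels. They also show that the factor $r-1$ is unavoidable when a constant fraction of the thresholds may coincide.

We have not optimized the absolute constants, and we do not claim that the logarithms in Part 2 of Theorem 1 are necessary. Our lower bounds concern statements that hold for all rules at once, and a particular algorithm may do better. For example, the binary hard-margin support vector machine avoids the logarithm in the separable case [16]. It would be interesting to know whether the Chu–Keerthi algorithm likewise avoids the logarithm in Corollary 1(1).

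## References

1. Agarwal, S.: Generalization bounds for some ordinal regression algorithms. In: Algorithmic Learning Theory (2008)
2. Chu, W., Keerthi, S.S.: Support vector ordinal regression. Neural Computation **19**(3) (2007) 792–815
3. Lin, H.T., Li, L.: Large-margin thresholded ensembles for ordinal regression: Theory and practice. In: Algorithmic Learning Theory (2006)
4. Lin, H.T., Li, L.: Reduction from cost-sensitive ordinal ranking to weighted binary classification. Neural Computation **24**(5) (2012)
5. Garg, B., Manwani, N.: Robust deep ordinal regression under label noise. arXiv:1912.03488 (2019)
6. Larsen, K.G., Schalburg, N.: Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692 (2025)
7. Grønlund, A., Kamma, L., Larsen, K.G.: Near-tight margin-based generalization bounds for support vector machines. In: International Conference on Machine Learning (2020)
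8. Alon, N., Hanneke, S., Moran, S., Waknine, T.: Uniform convergence at optimal rate and scale. arXiv:2610.24336 (2026)
9. Kar, P., Jain, P.: Supervised learning with similarity functions. In: Advances in Neural Information Processing Systems 25 (2012)
10. Maurer, A.: A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635 (2014)
11. Chu, Y., Raginsky, M.: A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474 (2023)
12. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer (2014), Chapter 2
13. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
14. Pajor, A., Tomczak-Jaegermann, N.: Subspaces of small codimension of finite-dimensional Banach spaces. Proceedings of the American Mathematical Society **97** (1986) 637–642
15. Klein, P., Young, N.E.: On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM Journal on Computing **44**(4) (2015)
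16. Hanneke, S., Kontorovich, A.: Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845 (2026)
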